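\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\N}{\mathcal N}
\newcommand{\T}{\mathcal T}
\newcommand{\B}{\mathcal B}
\newcommand{\HH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\mathrm{tr}}
\DeclareMathOperator{\Tr}{Tr}
\renewcommand{\Im}{\operatorname{Im}}
\numberwithin{equation}{section}

\begin{document}
\title{Uniform Central Limit Theorems for Linear Eigenvalue Statistics of Submatrices of Real Wigner Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For real Wigner matrices with i.i.d.\ entries, we prove central limit theorems for linear statistics of principal submatrices that are uniform both in the submatrix and over the unit ball of the Sobolev space $\HH_s$. We assume four moments off the diagonal, two on it, and uniform convergence of the overlaps. For finitely many nested families, convergence holds for every $s>1$. For $s>5/2$, it holds for all families over which Gaussian partial sums converge uniformly if and only if the diagonal is sub-Gaussian and $\P(|W_{12}|>x)=O(x^{-6}\log x)$. The two statements fail at $s=1$ and $s=5/2$, respectively.
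\end{abstract}

\section{Introduction}

Consider a real symmetric Wigner matrix $M=n^{-1/2}(W_{jk})_{j,k=1}^n$. The variables $W_{jk}$, $j\le k$, are independent. They have one common law off the diagonal and another on it, neither depending on $n$, and
\begin{equation}\label{mom}
\E W_{12}=\E W_{11}=0,\qquad \E W_{12}^2=1,\qquad \sigma^2:=\E W_{11}^2<\infty,\qquad \kappa_4:=\E W_{12}^4-3<\infty .
\end{equation}
These assumptions are in force throughout. The Gaussian case with $\sigma^2=2$ is the Gaussian Orthogonal Ensemble (GOE). By Wigner's theorem, the empirical distribution of the eigenvalues tends to $\mu_1$, where
\[
\mu_\gamma(dx)=\frac1{2\pi\gamma}\sqrt{(4\gamma-x^2)_+}\,dx .
\]

The linear statistic $\Tr\varphi(M)$ has Gaussian fluctuations of order one when $\varphi$ is regular enough, see e.g.\ \cite{LP}. Shcherbina \cite{Sh} proved this under a fourth moment condition for $\varphi\in\HH_s$, $s>3/2$. Under stronger moment assumptions, Sosoe and Wong \cite{SW} reached $s>1$. Landon and Sosoe \cite{LS} reached $s>1/2$ for smooth entry laws and test functions supported in the bulk. For such laws, Cipolloni and Lopatto \cite{CL} recently deduced that the centered counting function of one matrix converges in every negative Sobolev space on a bulk interval.

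Borodin \cite{Bo} found that polynomial statistics of overlapping submatrices are described by correlated Gaussian free fields. Li, Reed and Soshnikov \cite{LRS} proved the joint central limit theorem for finitely many submatrices and test functions in $\HH_s$, with $s>5/2$ for Gaussian entries and $s>11/2$ for entries with six moments. They point out that functional convergence would need a tightness theorem, and do not pursue it. For sample covariance matrices, planar averages over nested submatrices were studied in \cite{DP}, and a functional limit theorem in the sample size, for fixed test functions, was proved in \cite{DD}.

The aim of this paper is to make the theorem of \cite{LRS} uniform in the submatrix and in the test function. For nested families we need only (\ref{mom}) and $s>1$. For general families, the choice $\varphi(x)=x$ in the GOE shows that Gaussian partial sums indexed by the family must converge uniformly. For $s>5/2$ we determine exactly the entry laws for which this condition is always sufficient. The threshold lies at the sixth moment, although the limit involves only four.

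We start from the row martingale and the Poisson smoothing of \cite{Sh}. The main observation is that the contribution of one row, measured in $L^2$ along a horizontal line, is controlled by an average of quadratic forms against a probability density. This gives exponential estimates whatever the rest of the matrix is, and these can be chained over very large families. To reach $s>1$ we use the method of characteristics, known for Dyson Brownian motion (see e.g.\ \cite{HL}), with the size of the submatrix as time. We also use the rigidity theorem of Lee and Yin \cite{LY}. The limiting covariance is taken from \cite{LRS}.

Section 2 contains the statements. The three theorems are proved in Sections 3, 4 and 5. Auxiliary inequalities and counterexamples are collected in the Appendices.

\section{Statement of Main Results}

Write $[n]=\{1,\dots,n\}$ and $X^\circ=X-\E X$. For $B\subset[n]$, let $M(B)$ be the principal submatrix indexed by $B$ and let $\N_B$ be its eigenvalue counting measure, so that $\N_B[\varphi]=\Tr\varphi(M(B))$. The space $\HH_s$ consists of the real functions $\varphi(x)=\int e^{iux}\widehat\varphi(u)\,du$ with
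\[
\|\varphi\|_s^2=\int(1+|u|)^{2s}|\widehat\varphi(u)|^2du<\infty .
\]
We always take $s\ge1$. The unit ball of $\HH_s$ is $U_s$, and the norm of the dual space $\HH_s^*$ is $\|\cdot\|_{-s}$.

An \emph{array} is a collection of sets $B_n(t)\subset[n]$, indexed by $n\ge1$ and by $t$ in an arbitrary set $\T$, such that
\begin{equation}\label{overlap}
n^{-1}|B_n(t)\cap B_n(t')|\longrightarrow\gamma(t,t')\qquad\text{uniformly in }t,t'\in\T .
\end{equation}
Put $\gamma(t)=\gamma(t,t)$ and $\B_n=\{B_n(t):t\in\T\}$. Let $\rho_n(B,B')=(|B\triangle B'|/n)^{1/2}$, and let $\rho(t,t')$ be the limit of $\rho_n(B_n(t),B_n(t'))$.

The limiting process $G_t[\varphi]$ is centered and Gaussian, with covariance
\begin{equation}\label{cov}
\E\, G_t[\varphi]G_{t'}[\psi]=\frac{\sigma^2}4\beta\,(\varphi)^t_1(\psi)^{t'}_1+\frac{\kappa_4}2\beta^2(\varphi)^t_2(\psi)^{t'}_2+\frac12\sum_{k\ge2}k\beta^k(\varphi)^t_k(\psi)^{t'}_k .
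\end{equation}
Here $\beta=\gamma(t,t')/\sqrt{\gamma(t)\gamma(t')}$, with $0/0=0$, and
\[
(\varphi)^t_k=\frac2\pi\int_0^\pi\varphi\big(2\sqrt{\gamma(t)}\cos\theta\big)\cos k\theta\,d\theta .
\]
We say that the \emph{uniform CLT holds in $\HH_s$} if the process $(t,\varphi)\mapsto\N^\circ_{B_n(t)}[\varphi]$ converges in distribution in $\ell^\infty(\T\times U_s)$ to a tight version of $G$.

We begin with nested submatrices.

\begin{thm}\label{nested}
Assume (\ref{mom}). Consider an array with $\T=\T_1\cup\dots\cup\T_d$ such that, for every $n$ and $l$, the sets $B_n(t)$, $t\in\T_l$, are totally ordered by inclusion. Then the uniform CLT holds in $\HH_s$ for every $s>1$.
\end{thm}

When $\T$ is finite, this extends Theorems 2.1 and 2.2 of \cite{LRS}, for identically distributed entries, to four moments and $s>1$. The theorem also covers the whole corner process $B_n(t)=[\lfloor nt\rfloor]$, $0\le t\le1$. For $\sigma^2=2$ and $\kappa_4=0$, the limit of the corner process is the one identified in \cite{Bo} with the Gaussian free field.

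To treat general families, let $g_j$ be independent standard Gaussian variables and set
\[
\Gamma_B=n^{-1/2}\sum_{j\in B}g_j,\qquad \Delta_n(\delta)=\E\max\{|\Gamma_B-\Gamma_{B'}|:\ B,B'\in\B_n,\ \rho_n(B,B')\le\delta\}.
\]
An array is called \emph{Donsker} if $(\T,\rho)$ is totally bounded and $\lim_{\delta\to0}\limsup_n\Delta_n(\delta)=0$. By \cite[Section 1.5]{VW} and Gaussian concentration, this means exactly that $t\mapsto\Gamma_{B_n(t)}$ converges in $\ell^\infty(\T)$ to a tight limit. Such arrays can be large: any growth rate $\log|\B_n|=o(\sqrt{n\log n})$ can be attained or exceeded, see Section 5.

\begin{thm}\label{general}
Assume (\ref{mom}), that $W_{11}$ is sub-Gaussian, and that $\E|W_{12}|^q<\infty$ for some $q>4$. Consider a Donsker array, put $p_n=\log\max(n,|\B_n|)$, and suppose that
\begin{equation}\label{lind}
n\,\E\big[W_{12}^2;\ W_{12}^2>\eps\, p_n^{-1}n\log n\big]\longrightarrow0\qquad\text{for every }\eps>0 .
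\end{equation}
Then the uniform CLT holds in $\HH_s$ for every $s>5/2$.
\end{thm}

Condition (\ref{lind}) follows from the moment assumption if $\log|\B_n|=O(n^{(q-4)/(q-2)}\log n)$. The next theorem identifies the laws for which no restriction on the size is needed.

\begin{thm}\label{iff}
Under (\ref{mom}), the following are equivalent.
\begin{enumerate}
\item[(a)] $W_{11}$ is sub-Gaussian and $\P(|W_{12}|>x)=O(x^{-6}\log x)$ as $x\to\infty$.
\item[(b)] The uniform CLT holds in $\HH_s$ for every Donsker array and every $s>5/2$.
\item[(c)] For every Donsker array with $\gamma\equiv1$, the uniform CLT holds in some $\HH_s$.
\end{enumerate}
\end{thm}

The Sobolev exponents and the Donsker condition cannot be relaxed.

\begin{prop}\label{sharp}
(i) The uniform CLT fails in $\HH_1$ for the single set $B_n=[n]$.

(ii) If $\P(|W_{12}|>x)\asymp x^{-6}\log x$, the uniform CLT fails in $\HH_{5/2}$ for some Donsker array.

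(iii) If the uniform CLT holds for the GOE in some $\HH_s$, the array is Donsker.
\end{prop}

The proofs rest on an increment bound. It will be applied to truncated matrices, so here the laws may depend on $n$. For $1\le\Lambda\le n$, call a Wigner matrix \emph{$\Lambda$-tame}, with constant $K$, if
\begin{equation}\label{tame}
\E\big[(1+W_{12}^4)e^{\Lambda W_{12}^2/n}\big]\le K,\qquad \E e^{uW_{11}}\le e^{Ku^2}\quad\text{for }|u|\le\Lambda/\sqrt n .
\end{equation}

\begin{lem}\label{incr}
Let $s>5/2$ and $B,B'\subset[n]$. Then $\E\|\N_B^\circ-\N_{B'}^\circ\|_{-s}^2\le C\rho_n(B,B')^2$, where $C$ depends only on $s$ and on upper bounds for $\sigma^2,\kappa_4$. If $M$ is $\Lambda$-tame, then for all $p\ge1$
\[
\big\|\,\|\N_B^\circ-\N_{B'}^\circ\|_{-s}\big\|_{L^p}\le C(s,K)\big(\sqrt p\,\rho_n(B,B')+p/\Lambda\big).
\]
\end{lem}

\begin{rem}
Proposition \ref{sharp} concerns uniformity in $\varphi$. A single test function may be rougher, as in \cite{LS}. The example in (ii) uses critical tails and sets of size $o(n)$. We do not determine the best exponent in Theorem \ref{general} for lighter tails or for sets of positive density.
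\end{rem}

\section{Proof of Theorem \ref{nested}}

Constants $C,c>0$ do not depend on $n$, $\eta$ or the index sets. Dependence on a moment order $p$ is indicated by a subscript. The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_{\HS}$ and $\|\cdot\|_{\tr}$. We use the following known results.
\begin{itemize}
\item Under (\ref{mom}), $\|M\|\to2$ in probability \cite{BY} and $\sup_n\E\|M\|<\infty$ \cite{La}.
\item (Burkholder's inequality \cite{Bu}.) If a scalar martingale starts at $0$, has increments bounded by $a$ and has predictable variation $V$, then $\|\max_k|S_k|\|_{L^p}\le C_p(\|V^{1/2}\|_{L^p}+a)$.
\item (Rigidity \cite[Theorem 3.6]{LY}.) Let $H$ be a $k\times k$ real symmetric matrix with independent centered entries on and above the diagonal, all bounded by $k^{-\phi}$ with $\phi>0$. Suppose that $\E H_{ii}^2\le C/k$, and that $\E H_{ij}^2=1/k$ and $\E H_{ij}^4\le C/k^2$ for $i\ne j$. Then for all $\eps,D>0$ and large $k$, with probability at least $1-k^{-D}$,
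\[
\sup_x\big|\#\{j:\lambda_j(H)>x\}-k\mu_1((x,\infty))\big|\le k^\eps .
\]
\end{itemize}

\subsection{The Smoothed Height Function}

For a function $f$ on the upper half-plane $\C_+$, put $|f|_\eta^2=\int|f(x+i\eta)|^2dx$. For a finite signed measure $\nu$, put
\[
h_\nu(z)=\int\arg(z-\lambda)\,\nu(d\lambda),\qquad z\in\C_+,\quad \arg\in(0,\pi).
\]
We write $h_A$ when $\nu$ counts the eigenvalues of a matrix $A$, and $h_B$ when $\nu=\N_B$.

Suppose that $\nu$ has total mass zero and a finite first moment, and let $\widetilde\nu(u)=\int e^{iu\lambda}\nu(d\lambda)$. Then $h_\nu/\pi$ is the Poisson extension of $x\mapsto\nu((x,\infty))$, so
\[
|h_\nu|_\eta^2=\frac\pi2\int e^{-2\eta|u|}\frac{|\widetilde\nu(u)|^2}{u^2}\,du,\qquad\text{while}\qquad \|\nu\|_{-s}^2=\int\frac{|\widetilde\nu(u)|^2}{(1+|u|)^{2s}}\,du .
\]
In particular, $|h_\nu|_\eta$ is nonincreasing in $\eta$. Comparing Fourier multipliers gives
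\begin{equation}\label{dyadic}
\|\nu\|_{-s}\le C\sum_{j\ge0}2^{-j(s-1)}|h_\nu|_{2^{-j}},\qquad \Big|\int\frac{\nu(d\lambda)}{\,\cdot-\lambda}\Big|_\eta\le\frac C\eta\,|h_\nu|_{\eta/2}.
\end{equation}
Since $|\partial_\lambda\arg(\cdot-\lambda)|_\eta=C\eta^{-1/2}$, Lidskii's inequality yields, for symmetric matrices of equal size,
\begin{equation}\label{trace}
|h_A-h_{A'}|_\eta\le C\eta^{-1/2}\|A-A'\|_{\tr}.
\end{equation}
Finally, for $w,w'\in\C_+$ and $u=(w'-w)/w$,
\begin{equation}\label{arg}
|\arg w'-\arg w|\le C|u|,\qquad |\arg w'-\arg w-\Im u|\le C|u|^2 .
\end{equation}
For $|u|\le1/2$ this is Taylor's formula. Otherwise it follows from $|\arg w'-\arg w|\le\pi$.

\subsection{Adding One Row}

Fix a real symmetric $b\times b$ matrix $A$, $b<n$, and a vector $y\in\R^b$. Let $\xi\in\R^b$ have independent coordinates distributed as $M_{12}$, and let $\xi_0$ be an independent copy of $M_{11}$. With $R=(z-A)^{-1}$, define
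\begin{gather*}
A^+=\begin{pmatrix}A&\xi+y\\(\xi+y)^T&\xi_0\end{pmatrix},\qquad w=z-\frac1n\Tr R-y^TRy,\\
Q=\xi_0+\Big(\xi^TR\xi-\frac1n\Tr R\Big)+2y^TR\xi .
\end{gather*}
By Schur's formula, $\det(z-A^+)/\det(z-A)=w-Q\in\C_+$. Hence $h_{A^+}-h_A=\arg(w-Q)$: the two sides are continuous, agree modulo $2\pi$, and tend to $\pi/2$ as $z\to i\infty$. Put
\[
D=h_{A^+}-h_A-\arg w=\arg(w-Q)-\arg w .
\]
When $A=M(B)$ and $y=0$, we write $w_B$ for $w$.

\begin{lem}\label{row}
Uniformly in $A$, $y$ and $0<\eta\le1$,
\[
\E|D|_\eta^2\le\frac C{n\eta},\qquad |\E D|_\eta\le\frac C{n\eta^{3/2}} .
\]
If $M$ is $\Lambda$-tame, then for $0\le\lambda\le c\Lambda\eta^{3/2}$,
\[
\E\cosh(\lambda|D|_\eta)\le\exp\Big\{C\lambda^2\Big(\frac1{n\eta}+\frac{\|y\|^2}{\Lambda\eta^3}\Big)\Big\}.
\]
\end{lem}

\begin{proof}
For every $z\in\C_+$,
\begin{equation}\label{ward}
\Im w=\Im z\,\Big(1+\frac1n\|R\|_{\HS}^2+\|Ry\|^2\Big),\qquad \E Q=0,\qquad \E|Q|^2\le\frac{C\Im w}{n\Im z}.
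\end{equation}
The last bound holds because the three terms of $Q$ have variances at most $C/n$, $C\|R\|_{\HS}^2/n^2$ and $C\|Ry\|^2/n$.

The function $w$ maps $\C_+$ to itself and $w/z\to1$ at infinity. So $1/w$ is the Cauchy transform of a probability measure. On the line $z=x+i\eta$, the function
\[
f(x)=\frac{\Im w}{\pi|w|^2}
\]
is therefore a probability density, and $f\le1/(\pi\eta)$. In particular,
\begin{equation}\label{invw}
|1/w|_\eta^2\le\pi/\eta .
\end{equation}
By (\ref{arg}) and (\ref{ward}),
\[
|D|_\eta^2\le C\int\frac{|Q|^2}{\Im w}\,f\,dx,\qquad |\E D|\le C\,\frac{\E|Q|^2}{|w|^2}\le\frac{Cf}{n\eta}.
\]
The first two claims follow.

The function $u\mapsto\cosh(\lambda\sqrt u)$ is increasing and convex, so Jensen's inequality gives
\[
\E\cosh(\lambda|D|_\eta)\le\sup_x\E\cosh\big(C\lambda|Q|/\sqrt{\Im w}\big).
\]
Split $Q$ into five real terms: $\xi_0$, and the real and imaginary parts of the quadratic and the linear form. By convexity they can be treated separately. By (\ref{ward}),
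\[
\frac1{\Im w}\le\frac1\eta,\qquad\frac{\|R\|_{\HS}^2}{\Im w}\le\frac n\eta,\qquad \frac{\|R\|^2}{\Im w}\le\frac1{\eta^3}.
\]
Now apply (\ref{tame}) to $\xi_0$, and Lemma \ref{HW} with $\theta=\Lambda/n$ to the other four terms.
\end{proof}

\begin{proof}[Proof of Lemma \ref{incr}]
We treat the tame case. For the first assertion, take $p=2$, use orthogonality of martingale differences in place of Lemma \ref{mart}, and delete all terms containing $\Lambda$.

Let $B=\{j_1,\dots,j_b\}$, and let $\E_k$ be the conditional expectation given $M(\{j_1,\dots,j_k\})$. Let $D_k$ be the function $D$ for the passage from $M(B\setminus\{j_k\})$ to $M(B)$, with $y=0$. Since $h_B-D_k$ does not depend on row $j_k$, we have $h_B^\circ=\sum_k(\E_k-\E_{k-1})D_k$. Lemmas \ref{row} and \ref{mart} give
\begin{equation}\label{one}
\big\||h_B^\circ|_\eta\big\|_{L^p}\le C\big(\sqrt{p/\eta}+p\Lambda^{-1}\eta^{-3/2}\big).
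\end{equation}

Next let $B_0\subset B_1\subset\dots\subset B_m$ grow by one element at a time. Now let $\E_k$ be the conditional expectation given $M(B_k)$, and let $D_k=h_{B_k}-h_{B_{k-1}}-\arg w_{B_{k-1}}$. Then
\begin{equation}\label{doob}
h_{B_m}^\circ-h_{B_0}^\circ=S_m+\sum_{k\le m}r_k,\qquad S_m=\sum_{k\le m}(D_k-\E_{k-1}D_k),
\end{equation}
where $r_k=(\E_{k-1}D_k+\arg w_{B_{k-1}})^\circ$. As $\Im\E w_B\ge\eta$, (\ref{arg}) and (\ref{dyadic}) imply
\[
|\arg w_B-\arg\E w_B|_\eta\le C\eta^{-1}|w_B^\circ|_\eta\le Cn^{-1}\eta^{-2}|h_B^\circ|_{\eta/2}.
\]
Together with (\ref{one}) and the second bound of Lemma \ref{row}, this gives
\begin{equation}\label{drift}
\big\||r_k|_\eta\big\|_{L^p}\le Cn^{-1}\eta^{-2}\big(\sqrt{p/\eta}+p\Lambda^{-1}\eta^{-3/2}\big).
\end{equation}
Put $\delta=m/n$. Lemmas \ref{row} and \ref{mart} also give $\||S_m|_\eta\|_{L^p}\le C(\sqrt{p\delta/\eta}+p\Lambda^{-1}\eta^{-3/2})$. Use (\ref{doob}) if $\delta\le\eta^2$, and (\ref{one}) if $\delta>\eta^2$. In both cases
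\[
\big\||h_{B_m}^\circ-h_{B_0}^\circ|_\eta\big\|_{L^p}\le C\eta^{-3/2}\big(\sqrt{p\delta}+p/\Lambda\big).
\]
The series in (\ref{dyadic}) now converges for $s>5/2$. For general $B,B'$, compare both sets with $B\cap B'$.
\end{proof}

\subsection{A Maximal Inequality}

\begin{prop}\label{maximal}
For every $\eps>0$ and $0<\eta\le1$, we have $\E\max_{k\le n}|h^\circ_{[k]}|_\eta\le C_\eps\eta^{-\eps}$.
\end{prop}

\begin{proof}
Let $\nu_k=\N_{[k]}-k\mu_{k/n}$. By Jensen's inequality it suffices to bound $\E\max_k|h_{\nu_k}|_\eta$.

We may restrict to $n/2\le k\le n$. Indeed, for $N/2\le k\le N\le n$, the measure $\nu_k$ is the dilation by $a=\sqrt{N/n}$ of the corresponding measure $\nu_k'$ in dimension $N$. Thus
\[
|h_{\nu_k}|_\eta=a^{1/2}|h_{\nu_k'}|_{\eta/a}\le a^{1/2}|h_{\nu_k'}|_\eta .
\]
The factors $a^{1/2}$ have a bounded sum when $N$ runs over $n$ and the powers of $2$ below $n$.

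\smallskip
\emph{Step 1: scales $\eta\le2n^{-1/20}$.} Let $\eps$ be small and $T=n^{1/2-\eps}$. The number $J$ of entries $W_{jk}$, $j\le k$, with $|W_{jk}|>T$ is a sum of independent indicators with mean at most $Cn^{4\eps}$. Hence $\E J^2\le Cn^{8\eps}$. Replace these entries by zero, then center and normalize. For large $n$ this gives
\[
M=vM'+bI+F,\qquad |v-1|+|b|\le Cn^{-1+2\eps},\qquad \operatorname{rank}F\le2J+1,
\]
where each $\sqrt{n/k}\,M'([k])$, $n/2\le k\le n$, satisfies the hypotheses of the rigidity theorem. Therefore
\[
Y:=\max_{n/2\le k\le n}\sup_x|\nu_k((x,\infty))|\le2J+Cn^{2\eps}
\]
outside an event of probability $O(n^{-2})$. Always $Y\le n$, so $\E Y^2\le C_\eps n^{8\eps}$ for all $n$. The function $\nu_k((x,\infty))$ vanishes for $|x|>2+\|M\|$. Consequently
\[
\E\max_{n/2\le k\le n}|h_{\nu_k}|_\eta\le C\,\E\big[Y(2+\|M\|)^{1/2}\big]\le C_\eps n^{4\eps}\le C_\eps\eta^{-80\eps}.
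\]

It remains to bound $|h_{\nu_k}|_{2\eta}$ for $n^{-1/20}\le\eta\le1/2$. Fix such an $\eta$ and put $L=\log(2/\eta)$.

\smallskip
\emph{Step 2: one characteristic.} For $\omega\in\C_+$ with $|\omega|^2\ge1/2$, set
\[
z_k=\omega+\frac k{n\omega},\qquad \eta_k=\Im z_k=\Im\omega\,\Big(1-\frac k{n|\omega|^2}\Big),\qquad e_k=w_{[k]}(z_k)-\omega .
\]
In this step $k$ runs over the initial segment of $\{0,\dots,n\}$ on which $\eta_k\ge\eta$. Let $Z(\omega)$ be the maximum of $|h_{\nu_k}(z_k)|$ over this segment, and $Z(\omega)=0$ if it is empty. Put
\[
a_k=\frac1{|\omega|^2}\Big(|e_k|^2+\frac{\Im\omega+|e_k|}{n\eta_k}\Big),\qquad \mathcal A=\sum_ka_k .
\]
Since $\Im\omega/(n|\omega|^2)=\eta_k-\eta_{k+1}$, the sum $\sum_k\Im\omega/(n|\omega|^2\eta_k)$ is at most $CL$ when $|\omega|\le2$. When $|\omega|>2$ it is at most $C|\omega|^{-2}$, because $\eta_k\ge\frac34\Im\omega$. By Lemma \ref{resolvent}, $\|e_k\|_{L^p}\le C_pn^{-1}\eta^{-10}$ for every $p$. As $n\eta^{20}\ge1$, we obtain
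\begin{equation}\label{A}
\|\mathcal A\|_{L^p}\le C_pL|\omega|^{-2}.
\end{equation}

First add a row at the point $z_k$. By (\ref{arg}) and (\ref{ward}),
\[
h_{[k+1]}(z_k)-h_{[k]}(z_k)=\arg(\omega+e_k-Q)=\arg\omega+\Im\frac{e_k}\omega+d_{k+1}+O(a_k).
\]
Here $d_{k+1}$ is the left side minus its conditional expectation given $M([k])$. It is bounded by $\pi$ and has conditional variance at most $Ca_k$.

Then move from $z_k$ to $z_{k+1}$. Apply (\ref{arg}) to each eigenvalue, expanding around $z_{k+1}$, and use (\ref{ward}) for the error:
\begin{align*}
h_{[k+1]}(z_{k+1})-h_{[k+1]}(z_k)&=\Im\frac{\Tr(z_{k+1}-M([k+1]))^{-1}}{n\omega}+O(a_{k+1})\\
&=\Im\Big(\frac{k+1}{n\omega^2}-\frac{e_{k+1}}\omega\Big)+O(a_{k+1}).
\end{align*}
When we sum over $k$, the terms linear in $e_k$ telescope, and $e_0=0$.

The Cauchy transform of $\mu_\gamma$ at $\omega+\gamma/\omega$ is $1/\omega$ for $|\omega|^2>\gamma$. Integrating it gives $h_{k\mu_{k/n}}(z_k)=k\arg\omega+\Im\frac{k^2}{2n\omega^2}$. Hence
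\[
Z(\omega)\le\max_k\Big|\sum_{j\le k}d_j\Big|+C\big(\mathcal A+\mathcal A^{1/2}+|\omega|^{-2}\big).
\]
By (\ref{A}) and the inequalities of Burkholder and Doob,
\begin{equation}\label{Z}
\|Z(\omega)\|_{L^p}\le C_pL,\qquad \|Z(\omega)\|_{L^2}\le CL/|\omega| .
\end{equation}

\smallskip
\emph{Step 3: integration over characteristics.} By monotonicity, $\eta|h_{\nu_k}|_{2\eta}^2$ is at most the area integral of $|h_{\nu_k}|^2$ over the strip $\eta\le\Im z\le2\eta$. For $n/2\le k\le n$, the map $\omega\mapsto z_k$ sends $\{\omega\in\C_+:|\omega|^2>k/n\}$ bijectively onto $\C_+$, with Jacobian at most $4$.

The part of the strip with $|\omega|\le2$ lies in $|z|\le3$, so its area is at most $6\eta$. On the remaining part, $\Im\omega\le3\eta$. H\"older's inequality with $p>2$ gives
\[
\eta|h_{\nu_k}|_{2\eta}^2\le(6\eta)^{1-2/p}\Big(4\int_{1/2\le|\omega|^2\le4}Z^p\,d^2\omega\Big)^{2/p}+4\int_{|\omega|>2,\ \Im\omega\le3\eta}Z^2\,d^2\omega ,
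\]
with both integrals restricted to $\C_+$. The right side does not depend on $k$. By (\ref{Z}),
\[
\E\max_{n/2\le k\le n}|h_{\nu_k}|_{2\eta}^2\le C_pL^2\eta^{-2/p}.
\]
Taking $p$ large completes the proof.
\end{proof}

By (\ref{dyadic}) and invariance of the law of $M$ under permutations of indices,
\begin{equation}\label{bounded}
\sup_n\max_{B\subset[n]}\E\|\N_B^\circ\|_{-s}<\infty\qquad(s>1).
\end{equation}

\subsection{Finite-Dimensional Distributions}

\begin{prop}\label{fdd}
Let $s>1$ and consider any array. For $t_1,\dots,t_d\in\T$ and $\varphi_1,\dots,\varphi_d\in\HH_s$, the vector $(\N^\circ_{B_n(t_l)}[\varphi_l])_l$ converges in distribution to $(G_{t_l}[\varphi_l])_l$. For each $t$, the sequence $\N^\circ_{B_n(t)}$ is tight in $\HH_s^*$.
\end{prop}

\begin{proof}
By Parseval's identity, $\sum_kk^2|(\varphi)_k^t|^2\le C\|\varphi\|_1^2$. So (\ref{cov}) is continuous on $\HH_s$, and by (\ref{bounded}) we may assume $\varphi_l\in C_c^\infty$.

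We reduce to bounded entries by Lindeberg's method, cf.\ \cite{Ch}. By Carath\'eodory's theorem, there are finitely supported laws matching the first four moments of $W_{12}$ and the first two of $W_{11}$. Let $F=\sum_l\alpha_l\N_{B_n(t_l)}[\varphi_l]$ with real $\alpha_l$. By Duhamel's formula, the $k$th derivative of $\Tr e^{iuM(B)}$ in one entry is at most $2|u|^k$ in modulus for $k\ge1$. Thus the derivatives of $F$ and $e^{iF}$ of orders $1$ to $5$ in each entry are uniformly bounded. Replacing the entries one at a time changes $\E F$ and $\E e^{iF}$ by at most
\[
C\,\E\min\big(W_{12}^4,\ n^{-1/2}|W_{12}|^5\big)+C\,\E\min\big(W_{11}^2,\ n^{-1/2}|W_{11}|^3\big)+Cn^{-1/2}=o(1).
\]

For bounded entries, \cite[Theorem 2.2]{LRS} gives convergence to the Gaussian vector with covariance (\ref{cov}) when the sets are $A_l\cap[n]$, where $A_l\subset\mathbb N$ are fixed and all $A_l\cap A_m$ have positive densities. In our case, pass to a subsequence along which the densities of all atoms of the Venn diagram of the $B_n(t_l)$ converge. Given $\eps>0$, choose periodic sets $A_l$ whose atoms have positive densities within $\eps$ of these limits. After a permutation of $[n]$, we have $|B_n(t_l)\triangle(A_l\cap[n])|\le C\eps n$ for large $n$. By Lemma \ref{incr}, the two vectors of statistics differ by $O(\sqrt\eps)$ in $L^2$. The covariance (\ref{cov}) is continuous in the overlaps, because $|(\varphi_l)_k^t|\le C\sqrt{\gamma(t)}\,k^{-2}$. Letting $\eps\to0$ proves the first claim.

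For tightness, take a smooth $0\le\chi\le1$ that is supported in $[-3,3]$ and equals $1$ on $[-5/2,5/2]$. The variable $X=n-\Tr\chi(M)$ has bounded variance by Lemma \ref{incr}, and $\P(X\ne0)\to0$. Hence $\E X\to0$. By interlacing, every $M(B)$ has at most $X$ eigenvalues outside $[-3,3]$. With $\chi_1=\chi(\cdot/2)$ we get $\E\|(1-\chi_1)\N_B^\circ\|_{-s}\le C\,\E X\to0$. Multiplication by $\chi_1$ is compact from $\HH_{s'}^*$ to $\HH_s^*$ for $1<s'<s$, so (\ref{bounded}) finishes the proof.
\end{proof}

By Proposition \ref{fdd} and \cite[Theorems 1.5.4 and 1.5.6]{VW}, the uniform CLT in $\HH_s$, $s>1$, follows from the next condition.

\medskip
\noindent\textbf{(E)} For every $\eps>0$ there is a finite partition of $\T$ such that
\[
\limsup_n\P\Big(\sup_{t,t'\text{ in the same cell}}\|\N^\circ_{B_n(t)}-\N^\circ_{B_n(t')}\|_{-s}>\eps\Big)\le\eps .
\]

\subsection{Truncation and Tightness}

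We separate the large entries as in \cite{LY}. Given $T$, realize the off-diagonal entries as
\begin{equation}\label{split}
W_{jk}=(1-b_{jk})L_{jk}+b_{jk}Z_{jk}.
\end{equation}
All variables on the right are independent for $j<k$. The variable $b_{jk}$ is Bernoulli with mean $\pi_T=\P(|W_{12}|>T)$. The variables $L_{jk}$ and $Z_{jk}$ have the law of $W_{12}$ conditioned on $|W_{12}|\le T$ and on $|W_{12}|>T$, respectively. Let $\mu$ and $v^2$ be the mean and variance of $L_{12}$. Define independent symmetric matrices $M^0$ and $H$ by
\[
M^0_{jk}=\frac{L_{jk}-\mu}{v\sqrt n},\quad H_{jk}=\frac{b_{jk}Z_{jk}}{\sqrt n}\quad(j\ne k),\qquad M^0_{jj}=M_{jj},\quad H_{jj}=0 .
\]

\begin{lem}\label{trunc}
If $T\ge n^{1/4}$ and $\tau:=n\E[W_{12}^2;|W_{12}|>T]\to0$, then $\E\|M-M^0-H\|_{\tr}\to0$. Moreover, $\sqrt n|M^0_{12}|\le2T$ for large $n$.
\end{lem}

\begin{proof}
We have $\pi_T\le\tau/(nT^2)$ and $|\mu|+|v-1|\le C\tau/n$, which gives the second claim. The off-diagonal entries of $M-M^0-H$ are $n^{-1/2}(\mu-b_{jk}L_{jk})+(v-1)M^0_{jk}$. The expected trace norms of the three parts are at most $2\sqrt n|\mu|$, $Cn^{3/2}\pi_T$ and $n|v-1|$. Each is $O(\tau)$.
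\end{proof}

We now verify (E) under the hypotheses of Theorem \ref{nested}. Partition each $\T_l$ according to the value of $\gamma(t)$. After a permutation of indices, a totally ordered family consists of sets $[k]$. By (\ref{dyadic}) and Proposition \ref{maximal}, the scales $2^{-j}$ with $j>j_0$ contribute arbitrarily little when $j_0$ is large, uniformly in $k$ and $n$. It therefore suffices to show, for fixed $\eta\in(0,1]$ and $\eps>0$, that
\begin{equation}\label{equi}
\lim_{\delta\to0}\limsup_n\P\Big(\max_{|k-l|\le\delta n}|h^\circ_{[k]}-h^\circ_{[l]}|_\eta>4\eps\Big)=0 .
\end{equation}

Take $T=\eps_n\sqrt n$, where $\eps_n\ge n^{-1/4}$ tends to zero so slowly that
\[
\eps_n^{-3}\E[W_{12}^4;|W_{12}|>T]+\eps_n^{-1}\E[W_{11}^2;|W_{11}|>T]\to0 .
\]
Then $\tau\to0$ and $\E\|H\|_{\tr}\le n^{3/2}\E[|W_{12}|;|W_{12}|>T]\to0$. Replacing each $W_{jj}$ by $(W_{jj}\mathbf 1_{|W_{jj}|\le T})^\circ$ also changes the matrix by $o(1)$ in expected trace norm. Passing to a principal submatrix does not increase the trace norm. By Lemma \ref{trunc} and (\ref{trace}), we may thus prove (\ref{equi}) for the truncated matrix. This matrix is $\Lambda$-tame with $\Lambda=1/\eps_n\to\infty$ and bounded $K$.

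Use (\ref{doob}) with $B_k=[k]$. By (\ref{drift}), $\E\sum_{k\le n}|r_k|_\eta^2\le C(\eta)/n$. By the Cauchy--Schwarz inequality, the maximum over all sums of at most $\delta n$ terms $|r_k|_\eta$ has expectation $O(\sqrt\delta)$.

For the martingale, divide $[n]$ into blocks of length $\lceil\delta n\rceil$. On a block starting at $k_0$, apply Doob's inequality to the nonnegative submartingale $\cosh(\lambda|S_k-S_{k_0}|_\eta)-1$. For any fixed $\lambda$ and large $n$, Lemmas \ref{row} and \ref{mart} give
\[
\P\Big(\max_{|k-l|\le\delta n}|S_k-S_l|_\eta>3\eps\Big)\le(1+\delta^{-1})\,\frac{e^{C\lambda^2\delta/\eta}-1}{\cosh(\lambda\eps)-1}.
\]
Let $\delta\to0$ and then $\lambda\to\infty$. This proves (\ref{equi}) and Theorem \ref{nested}. \qed

\section{Proof of Theorem \ref{general}}

\subsection{The Size of a Donsker Array}

Let $N_n(\delta)$ be the largest cardinality of a subset of $\B_n$ whose pairwise $\rho_n$-distances exceed $\delta$.

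\begin{lem}\label{size}
For a Donsker array, $\lim_{\delta\to0}\limsup_n\delta^2\log N_n(\delta)=0$ and $p_n=o(\sqrt{n\log n})$.
\end{lem}

\begin{proof}
Fix $\delta_0>0$. By total boundedness and (\ref{overlap}), for large $n$ the family $\B_n$ is covered by $J=J(\delta_0)$ subfamilies of diameter at most $\delta_0$. Sudakov's inequality in each of them gives, for all $\delta>0$,
\[
\log N_n(\delta)\le\log J+C\delta^{-2}\Delta_n(\delta_0)^2 .
\]
The first claim follows. Next let $m=\lfloor\eps\sqrt{n/\log n}\rfloor$ and $\delta^2=m/n$. A ball of radius $\delta$ contains at most $(n+1)^m$ sets. Hence
\[
\limsup_n\frac{\log|\B_n|}{\sqrt{n\log n}}\le\eps+\frac C\eps\limsup_n\Delta_n(\delta_0)^2 .
\]
Let $\delta_0\to0$ and then $\eps\to0$.
\end{proof}

Take $T^2=\eps_np_n^{-1}n\log n$. By (\ref{lind}) and Lemma \ref{size}, we can let $\eps_n\to0$ so slowly that $\tau\to0$ and $\sqrt{n\log n}\le T^2\le n$. Let $M^0$ and $H$ be as in Lemma \ref{trunc}. Put
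\[
\alpha=\min\Big(1,\frac{q-4}2\Big),\qquad \Lambda=\alpha n\,\frac{\log(1+4T^2)}{4T^2}.
\]
By concavity of the logarithm, $e^{\Lambda x^2/n}\le(1+x^2)^\alpha$ for $|x|\le2T$. Since $4+2\alpha\le q$ and the diagonal is sub-Gaussian, $M^0$ is $\Lambda$-tame with bounded $K$ for large $n$. Moreover,
\begin{equation}\label{pL}
p_n/\Lambda\le C\eps_n\to0 .
\end{equation}

\subsection{The Large Entries}

Here $H$ need not be small in trace norm, so a different argument is required to remove it. Write $\N_B(A)$ for the eigenvalue counting measure of $A(B)$.

\begin{prop}\label{heavy}
For $s>5/2$, we have $\E\max_{B\in\B_n}\|\N_B(M^0+H)-\N_B(M^0)\|_{-s}\to0$.
\end{prop}

\begin{proof}
Condition on $H$. Let $V$ be the set of indices of its nonzero rows, and let $r=|V|$. Fix $B$ and put $B_0=B\setminus V$. Add the $m\le r$ elements of $B\cap V$ one at a time, obtaining $B_0\subset\dots\subset B_m=B$.

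At step $k$ apply Lemma \ref{row} with $A=(M^0+H)(B_{k-1})$, and with $y_k$ the new column of $H$ restricted to $B_{k-1}$. Call the resulting functions $w_k$ and $D_k$, and let $w_0=z-n^{-1}\Tr(z-M^0(B_0))^{-1}$. Then $\sum_k\|y_k\|^2\le\|H\|_{\HS}^2$, and
\begin{equation}\label{tele}
h_{(M^0+H)(B)}-h_{M^0(B_0)}-m\arg w_0=\sum_{k\le m}D_k+\sum_{k\le m}(\arg w_k-\arg w_0).
\end{equation}
Adding a row and a column changes the trace of the resolvent by at most $1/\eta$. So $|w_k-w_0|\le\eta^{-1}(r/n+\|y_k\|^2)$ on the line $\Im z=\eta$. By (\ref{arg}) and (\ref{invw}),
\[
|\arg w_k-\arg w_0|_\eta\le C\eta^{-3/2}\big(r/n+\|y_k\|^2\big).
\]
The conditional means of the $D_k$ contribute at most $Crn^{-1}\eta^{-3/2}$ in total. By Lemma \ref{mart}, the $|\cdot|_\eta$ norm of the remaining martingale is bounded in $L^p$ by
\[
C\eta^{-3/2}\Big(\sqrt{p\,(r/n+\|H\|_{\HS}^2/\Lambda)}+p/\Lambda\Big).
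\]
With $p=p_n$, the $|\cdot|_\eta$ norm of (\ref{tele}) is therefore bounded in $L^p$ by $C\eta^{-3/2}\Xi$, where
\[
\Xi=\sqrt{p_nr/n}+p_n/\Lambda+r^2/n+\|H\|_{\HS}^2 .
\]

The same bound holds with $H$ replaced by $0$ and the same $V$. Subtract the two identities and use (\ref{dyadic}). Since $|\B_n|^{1/p_n}\le e$, the conditional expectation of the maximum in the statement is at most $C\Xi$.

Finally, $\E\|H\|_{\HS}^2\le\tau$. Also, $r$ is at most twice a binomial variable of mean at most $n^2\pi_T\le\tau\sqrt{n/\log n}$. By Lemma \ref{size} and (\ref{pL}), $\E\Xi\to0$.
\end{proof}

By Lemma \ref{trunc}, (\ref{trace}) and (\ref{dyadic}), the proposition remains true with $M$ in place of $M^0+H$. The convergence is in expectation, so it survives centering. It suffices to verify (E) for $M^0$.

\subsection{Chaining}

We use \cite[Theorem 3.5]{Di}. Let $X$ be a process on a finite set $\mathcal S$ with values in a normed space, and let $d_1,d_2$ be metrics on $\mathcal S$. If $\P(\|X_a-X_b\|\ge\sqrt u\,d_2(a,b)+u\,d_1(a,b))\le2e^{-u}$ for all $a\ne b$ and $u\ge0$, then for $p\ge1$
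\[
\big\|\max_a\|X_a-X_{a_0}\|\big\|_{L^p}\le C\gamma_2(\mathcal S,d_2)+C\gamma_1(\mathcal S,d_1)+2\max_a\big\|\,\|X_a-X_{a_0}\|\,\big\|_{L^p}.
\]
Here $\gamma_i(\mathcal S,d)=\inf\max_a\sum_{j\ge0}2^{j/i}d(a,\mathcal S_j)$, the infimum being over subsets with $|\mathcal S_0|=1$ and $|\mathcal S_j|\le2^{2^j}$.

By Lemma \ref{incr}, the process $X_B=\N_B(M^0)^\circ\in\HH_s^*$ satisfies the hypothesis with $d_2=C\rho_n$ and $d_1=C\Lambda^{-1}\mathbf 1_{B\ne B'}$. Let $\mathcal S$ be a ball of radius $2\delta$ in $(\B_n,\rho_n)$. Taking $\mathcal S_j=\mathcal S$ as soon as this is allowed shows that $\gamma_1(\mathcal S,d_1)\le Cp_n/\Lambda$. Since $\rho_n$ is the canonical metric of $\Gamma$, Talagrand's majorizing measure theorem \cite{Ta} gives
\[
\gamma_2(\mathcal S,\rho_n)\le C\,\E\max_{B\in\mathcal S}\Gamma_B\le C\Delta_n(2\delta).
\]

Take such balls around the points of a $\delta$-separated set of cardinality $N_n(\delta)$. Any two sets at distance at most $\delta$ lie in a common ball. With $p=1+\log N_n(\delta)\le1+p_n$, we obtain
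\[
\E\max_{\rho_n(B,B')\le\delta}\|X_B-X_{B'}\|_{-s}\le C\Big(\Delta_n(2\delta)+\delta\sqrt{1+\log N_n(\delta)}+p_n/\Lambda\Big).
\]
By Lemma \ref{size} and (\ref{pL}), the right side tends to zero as $n\to\infty$ and then $\delta\to0$. Total boundedness and (\ref{overlap}) now give (E). \qed

\section{Proof of Theorem \ref{iff}}

Assume (a). Then $\E|W_{12}|^5<\infty$, and $\E[W_{12}^2;W_{12}^2>u]\le Cu^{-2}\log u$ for large $u$. By Lemma \ref{size}, the threshold in (\ref{lind}) is of larger order than $\sqrt{n\log n}$. So (\ref{lind}) holds, and Theorem \ref{general} gives (b). Clearly (b) implies (c).

To prove that (c) implies (a), let $k=k_n=o(\sqrt{n/\log n})$. Let $\T$ be the set of all sequences $t=(S_n)$ with $S_n\subset[n]$ and $|S_n|=k_n$. Both $B_n(t)=[n]\setminus S_n$ and $B_n(t)=S_n$ define arrays, with $\gamma\equiv1$ and $\gamma\equiv0$ respectively. Both are Donsker, because $\rho\equiv0$ and
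\[
\Delta_n(\delta)\le2kn^{-1/2}\,\E\max_{j\le n}|g_j|\to0 .
\]
For these arrays the paths of a tight version of $G$ do not depend on $t$, see \cite[Example 1.5.10]{VW}. Also, $\E\N_B$ depends only on $|B|$. Hence the uniform CLT in $\HH_s$ implies
\begin{equation}\label{osc}
\max_{B,B'\in\B_n}\|\N_B-\N_{B'}\|_{-s}\to0\quad\text{in probability.}
\end{equation}
Apply this to the first array, with test functions equal to $x$ or $x^2$ on $[-3,3]$. Since $\|M\|\to2$, (c) implies that for every such sequence $k_n$ and $m=1,2$,
\begin{equation}\label{osc2}
\max_{|S|=|S'|=k}\big|\Tr M(S^c)^m-\Tr M(S'^c)^m\big|\to0\quad\text{in probability.}
\end{equation}
If (a) fails, we contradict (\ref{osc2}) along a subsequence of dimensions, taking $k_n=0$ off that subsequence.

\smallskip
\emph{The diagonal.} Suppose that $W_{11}$ is not sub-Gaussian. After a change of sign if necessary, there is a sequence $T\to\infty$ along which $P=\P(W_{11}>T)$ satisfies $\log(1/P)=o(T^2)$. Take $n=\lceil P^{-2}\rceil$ and $k=\lceil\sqrt n/T\rceil$. Then $k^2n^{-1}\log n\to0$.

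The number of $j$ with $W_{jj}>T$ is binomial with mean at least $\sqrt n$. So it exceeds $k$ with probability tending to one. Any set $S$ of $k$ such indices has $\Tr M(S)\ge1$. On the other hand, $\Tr M([k])\to0$ in probability. This contradicts (\ref{osc2}) for $m=1$.

\smallskip
\emph{The off-diagonal entries.} Suppose that $a=T^6\pi_T/\log T\to\infty$ along a sequence $T\to\infty$. Choose $\eps\to0$ with $\eps a\to\infty$ and $\eps\ge1/\log T$. Put
\[
n=\lfloor\eps T^4/\log T\rfloor,\qquad k=\lceil n/T^2\rceil .
\]
Then $k\to\infty$, $k/T^2\to0$ and $k^2n^{-1}\log n=O(\eps)$. The expected number of pairs with $b_{ij}=1$ in (\ref{split}) is $(1+o(1))\eps ak/2$. With probability tending to one there are at least $k$ of them. As functions of the $b_{ij}$ alone, select $k$ such pairs and a set $S$ of size $k$ meeting each of them.

For any set $S'$ of size $k$,
\[
\Theta(S'):=\Tr M^2-\Tr M(S'^c)^2=\frac1n\sum_{j\in S'}W_{jj}^2+\frac2n\sum_{i<j,\ \{i,j\}\cap S'\ne\emptyset}W_{ij}^2 .
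\]
The last sum has $\ell\le kn$ terms, with $\ell$ independent of $S'$. By Chebyshev's inequality, $\Theta([k])=2\ell/n+o_{\P}(1)$.

For the set $S$, use $W_{ij}^2\ge T^2$ on the selected pairs and $W_{ij}^2\ge L_{ij}^2$ on the others. The $L_{ij}$ are independent of the selection, have bounded fourth moments, and satisfy $\E L_{ij}^2\ge1-CT^{-2}$. Therefore
\[
\Theta(S)\ge\frac{2kT^2}n+\frac2n(\ell-k)(1-CT^{-2})-o_{\P}(1)\ge2+\frac{2\ell}n-o_{\P}(1).
\]
This contradicts (\ref{osc2}) for $m=2$. \qed

\section{Appendix 1}

This appendix contains two exponential inequalities. The first is a variant of the sparse Hanson--Wright inequality of Zhou \cite{Zh}.

\begin{lem}\label{HW}
Let $X$ have i.i.d.\ centered coordinates of variance one, with $\E[(1+X_1^4)e^{\theta X_1^2}]\le K$ for some $0<\theta\le1$. There are $C,c>0$, depending only on $K$, such that for every real vector $a$ and every real symmetric $A$ with $\|A\|\le c\theta$,
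\[
\E e^{a^TX}\le e^{K\|a\|^2/\theta},\qquad \E e^{X^TAX-\Tr A}\le e^{C\|A\|_{\HS}^2}.
\]
\end{lem}

\begin{proof}
From $|uX_1|\le\theta X_1^2+u^2/(4\theta)$, $K\ge1$ and $ye^{y/2}\le e^y-1$ for $y\ge0$, we get
\begin{equation}\label{dom}
\E e^{uX_1}\le1+\tfrac12Ku^2e^{u^2/(4\theta)}\le1+\theta\big(e^{Ku^2/\theta}-1\big)=\E e^{u\zeta}.
\end{equation}
Here $\zeta=\sqrt{2K/\theta}\,bg$, where $b$ is Bernoulli with mean $\theta$ and $g$ is an independent standard Gaussian. This proves the first bound.

By the Cauchy--Schwarz inequality, it suffices to treat the diagonal and off-diagonal parts of $2A$ separately. For the diagonal part, Taylor's formula gives $\E e^{u(X_1^2-1)}\le e^{Cu^2}$ when $|u|\le\theta$.

Let $A^0$ be the off-diagonal part of $A$ and put $F=16KA^0/\theta$. Then $\|F\|\le1/2$ if $c$ is small. Decouple as in \cite[Theorem 6.1.1]{Ve}, and apply (\ref{dom}) to each of the two independent copies:
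\[
\E e^{2X^TA^0X}\le\E e^{8X^TA^0X'}\le\E\exp\Big(\sum_{i,j}F_{ij}b_ib_j'g_ig_j'\Big)\le\E\exp\Big(\sum_{i,j}F_{ij}^2b_ib_j'\Big).
\]
The last step uses $\E e^{g^TSg'}=\det(I-S^TS)^{-1/2}\le e^{\|S\|_{\HS}^2}$ for $\|S\|\le1/2$. The row and column sums of $(F_{ij}^2)$ are at most $1/4$, and $\E e^{ub}\le e^{2\theta u}$ for $0\le u\le1$. Integrating first in $b$ and then in $b'$ gives the bound $\exp(4\theta^2\|F\|_{\HS}^2)\le\exp(C\|A\|_{\HS}^2)$.
\end{proof}

The second inequality, and its proof, are due to Pinelis \cite{Pi} up to constants.

\begin{lem}\label{mart}
Let $\E_k$ be the conditional expectations of a filtration, and let $D_k$ take values in a separable Hilbert space. Suppose that $\E_{k-1}\cosh(\lambda\|D_k\|)\le e^{\lambda^2v_k}$ for $0\le\lambda\le\lambda_0$, with constants $v_k$. Put $S=\sum_k(\E_k-\E_{k-1})D_k$ and $v=\sum_kv_k$. Then
\[
\E\cosh(\lambda\|S\|)\le e^{16\lambda^2v}\quad(0\le\lambda\le\lambda_0/4),\qquad \big\|\,\|S\|\,\big\|_{L^p}\le C\big(\sqrt{pv}+p/\lambda_0\big).
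\]
\end{lem}

\begin{proof}
The function $\phi(u)=\cosh\|x+ud\|$ satisfies $\phi''\le\|d\|^2\phi\le\|d\|^2e^{u\|d\|}\cosh\|x\|$ for $u\ge0$. If $d$ is centered, Taylor's formula gives
\[
\E\cosh\|x+d\|\le\cosh\|x\|\ \E\big(e^{\|d\|}-\|d\|\big)\le\cosh\|x\|\ \E\cosh(2\|d\|).
\]
For $d=\lambda(\E_k-\E_{k-1})D_k$, convexity gives $\E_{k-1}\cosh(2\|d\|)\le\E_{k-1}\cosh(4\lambda\|D_k\|)$. Iteration proves the first bound. The second follows by integrating the resulting tail estimate.
\end{proof}

\section{Appendix 2}

We prove the resolvent estimate used in Proposition \ref{maximal}. The argument is standard, and the power of $\eta$ is unimportant.

\begin{lem}\label{resolvent}
Let $\omega\in\C_+$ with $|\omega|^2\ge1/2$, let $\gamma=|B|/n$, and put $z=\omega+\gamma/\omega$. If $\Im z\ge\eta$ with $0<\eta\le1$, then $\|w_B(z)-\omega\|_{L^p}\le C_pn^{-1}\eta^{-10}$ for every $p\ge1$.
\end{lem}

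\begin{proof}
For $j\in B$, let $w=w_{B\setminus\{j\}}$ and $Q$ be as in Section 3.2, with $y=0$. Primes denote derivatives in $z$. Adding row $j$ changes the trace of the resolvent by $\zeta=(w'-Q')/(w-Q)$, and $|\zeta|\le1/\eta$. Moreover,
\[
\zeta-\frac{w'}w=\frac{\zeta Q-Q'}w .
\]
Given $M(B\setminus\{j\})$, the second moments of $Q$ and $Q'$ are at most $C/(n\eta^2)$ and $C/(n\eta^4)$. So the row martingale of the trace has increments at most $2/\eta$ and predictable variation at most $C\eta^{-6}$. With $m=\E w_B$, Burkholder's inequality gives
\[
\|w_B-m\|_{L^p}\le C_pn^{-1}\eta^{-3}.
\]

The $j$th diagonal entry of the resolvent is $1/(m+u)$, where $u=w-Q-m$. We have $|\E u|\le1/(n\eta)$ and $\E|u|^2\le Cn^{-1}\eta^{-6}$. Take expectations in
\[
\frac1{m+u}=\frac1m-\frac u{m^2}+\frac{u^2}{m^2(m+u)}
\]
and sum over $j\in B$. This gives $|m+\gamma/m-z|\le Cn^{-1}\eta^{-9}$. Now
\[
m+\frac\gamma m-z=(m-\omega)\,\frac{m-\gamma/\omega}m .
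\]
Since $\Im(m-\gamma/\omega)\ge\eta$ and $|\gamma/\omega|\le\sqrt2$, the last fraction has modulus at least $c\eta$. Hence $|m-\omega|\le Cn^{-1}\eta^{-10}$.
\end{proof}

\section{Appendix 3}

\begin{proof}[Proof of Proposition \ref{sharp}]
(i) A tight limit would be a Gaussian element of $\HH_1^*$, so $\E\|G\|_{-1}^2<\infty$. Take a nonzero $\chi\ge0$ in $C_c^\infty(0,\pi)$. Define $\varphi_k(2\cos\theta)=k^{-1}\chi(\theta)\cos k\theta$, and $\varphi_k=0$ outside $[-2,2]$. By Parseval's identity, $\|\sum_k a_k\varphi_k\|_1^2\le C\sum_k a_k^2$. Hence $\sum_k\E\,G[\varphi_k]^2\le C\,\E\|G\|_{-1}^2<\infty$.

However, the $k$th Chebyshev coefficient of $\varphi_k$ is at least $c/k$ for large $k$. Since $\kappa_4\ge-2$, formula (\ref{cov}) gives $\E\,G[\varphi_k]^2\ge c/k$, a contradiction.

(ii) For every $\eps>0$ there is a function $\varphi$, equal to $x^2$ near $0$, with $\|\varphi\|_{5/2}\le\eps$. To see this, take $\psi\in C_c^\infty$ equal to $x^2$ near $0$. As $a\to0$, the functions $a^2\psi(x/a)$ are bounded in $\HH_{5/2}$ and tend to zero in $L^2$. So they tend to zero weakly in $\HH_{5/2}$, and by Mazur's lemma a finite convex combination of them will do.

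Use (\ref{split}) with $T^2=\sqrt{n\log n}$. Then $n^2\pi_T\asymp\sqrt{n/\log n}$ and $n^3\pi_T^2\to0$. Fix a small $\eps$ and let $k=\lfloor\eps\sqrt{n/\log n}\rfloor$. With probability tending to one, the pairs with $b_{ij}=1$ are disjoint and there are at least $k$ of them. Let $B$ be the union of the first $k$. Then
\[
\Tr M(B)^2\ge2kT^2/n=2\eps+o(1).
\]
By disjointness, $\|H(B)\|\le\max_{i\ne j}|M_{ij}|$, which tends to zero in probability. Given the $b_{ij}$, the expectation of $\|M(B)-H(B)\|_{\HS}^2$ is $O(k^2/n)=o(1)$. Thus $\|M(B)\|\to0$ in probability. For $B'=[2k]$ we have $\E\Tr M(B')^2\to0$.

It follows that $\N_B[\varphi]-\N_{B'}[\varphi]\ge\eps$, and hence $\|\N_B-\N_{B'}\|_{-5/2}\ge1$, with probability tending to one. The last conclusion persists if $\eps=\eps_n\to0$ slowly enough. The sets of size $2k$ then form one of the Donsker arrays of Section 5, and (\ref{osc}) fails.

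(iii) Take an odd $\varphi\in C_c^\infty$ equal to $x$ on $[-3,3]$. By symmetry, $\E\N_B[\varphi]=0$. With probability tending to one, $\N_B[\varphi]=\Tr M(B)$ for all $B$. The process $\Tr M(B)$ has the law of $\sqrt2\,\Gamma_B$. So $\Gamma_{B_n(t)}$ converges in $\ell^\infty(\T)$ to a tight limit, and the array is Donsker.
\end{proof}

\end{document}
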